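# The shortest conditional decreasing path algorithm makes $2^{\Theta(n)}$ iterations in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shortest conditional decreasing path (SCDP) algorithm of Ciurea and Parpalea solves the minimum flow problem with lower bounds that are linear in one parameter. Its published complexity is $O(n^2m^2K+nmK^2)$ for $n$ nodes, $m$ arcs and a minimum flow value function with $K$ linear pieces. We show that this bound fails and that the worst-case number of iterations is $2^{\Theta(n)}$. The lower bound holds for every starting flow and every way of breaking ties, on networks with $K=1$, bounded degree and integer data smaller than $n$. The upper bound follows from a structural fact: only $O(18^n)$ paths can be a shortest decreasing path for some feasible flow at some parameter value. We also construct dense networks with $K=1$ and $O(n\log n)$-bit data on which every run returns a flow with $n^{\Omega(n)}$ breakpoints.

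**Key Words:** Network flow, parametric minimum flow problem, shortest decreasing paths, lower bounds.

**2010 Mathematics Subject Classification:** Primary 90B10; Secondary 90C31, 90C35, 68Q25.

## 1 Introduction

Hamacher and Foulds [10] approached the parametric maximum flow problem by augmenting along one path for all parameter values at once. Ciurea and Parpalea [3] gave an algorithm of this kind for minimum flows, which always selects a shortest usable path. Their Theorem 8 bounds its running time by $O(n^2m^2K+nmK^2)$, through a bound of $O(mK)$ on the number of iterations. As in their abstract, $K-1$ denotes the number of breakpoints of the minimum flow value function.

The classical lower bounds for parametric flows, such as those of Carstensen [2] and Ruhe [12], make $K$ superpolynomial. They are compatible with a bound of the above form. They also do not count iterations, since one iteration can create many breakpoints. Nemesch et al. [11] observed that a parametric linear program with a constant value function may need many optimal bases. For flows that need not be basic, however, $K$ is the right measure of difficulty. The method of Eisner and Severance [6] finds the value function with $O(K)$ non-parametric computations. Interpolating between minimum flows at its breakpoints and endpoints gives a parametric minimum flow with $K\le 2^{n-2}$ pieces.

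We prove three results on the SCDP algorithm.

* On a family of bounded-degree networks with $K=1$ and integer data smaller than $n$, every run makes $2^{\Omega(n)}$ iterations, although $O(n)$ suitably chosen paths would suffice (Theorem 1). No tie-breaking rule can therefore give a bound polynomial in $n$, $m$, $K$ and the magnitude of the data.
* On a family of dense networks with $K=1$ and $O(n\log n)$-bit data, every run returns a flow with $n^{\Omega(n)}$ breakpoints, which exceeds the number of cuts (Theorem 2).
* On every network, every run makes $O(18^n)$ iterations, although there may be more than $(n-2)!$ source–sink paths (Theorems 3 and 4).

We know of no earlier superpolynomial lower bound or single-exponential upper bound on the number of iterations. Our bounds match up to a constant factor in the exponent, which we do not determine. The correctness of the algorithm is not in question. The gap in [3, Theorem 8] is that its proof uses $K$ for the pieces of the residual capacity of a path, while its statement refers to the value function.

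Several ingredients have precedents. Long paths that delay augmentations go back to Zadeh [14]. Augmentations are made to compute in Backman and Huynh [1] and in Disser and Skutella [4]. Iterating the tent map is a standard source of many linear pieces, used for instance by Telgarsky [13]. The upper bound uses Gusfield's halving argument for parametric shortest paths ([9], see also [7]), applied to subsets as in Gurevich and Shelah [8].

Section 2 fixes the terminology. Section 3 builds networks in which shortest paths must carry out a given program. Sections 4 and 5 prove the lower and upper bounds, and Section 6 gives an example.

## 2 Terminology and preliminaries

### Definitions and notation

Let $G(\lambda)=(N,A,\ell(\lambda),u,s,t)$ be a network with $n=|N|$ and $m=|A|$. The upper bounds $u$ are constant, the lower bounds $\ell$ are affine in $\lambda\in[0,\Lambda]$, and $0\le\ell\le u$. A flow $f$ is *feasible at* $\lambda$ if it is conserved at all nodes other than $s,t$ and satisfies $\ell(\lambda)\le f\le u$. Its *value* is the net outflow of $s$. We put $\ell=u=f=0$ on pairs that are not arcs. The *residual capacity* of a pair $(i,j)$ is

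$$\hat r(i,j;\lambda)=u(j,i)-f(j,i;\lambda)+f(i,j;\lambda)-\ell(i,j;\lambda). \tag{1}$$

A *path* $P$ is a sequence of distinct nodes. Its consecutive pairs are called its arcs, and their number $|P|$ is its length. A pair is *open* if its residual capacity is positive, and a path is open if all its arcs are. An $s$–$t$ path is a *conditional decreasing path* if it is open for at least one $\lambda$.

### The SCDP algorithm

The algorithm starts from a constant flow $f_0$ that is feasible for the lower bounds $\ell'(a)=\max_\lambda\ell(a;\lambda)$. While conditional decreasing paths exist, it selects a shortest one, $P$, and computes

$$\delta(\lambda)=\min\{\hat r(i,j;\lambda)\mid (i,j)\in P\}.$$

It then subtracts $\delta$ from the residual capacities along $P$ and adds $\delta$ to those of the reverse pairs. All functions are stored as lists of breakpoints.

**Definition 1.** *A* run *is any realization of this procedure, with any admissible $f_0$ and any choices among shortest conditional decreasing paths.*

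The following lemma is the argument of Edmonds and Karp [5], applied at each parameter value.

**Lemma 1.** *In every run, an iteration with $\delta(\lambda)>0$ uses a shortest open $s$–$t$ path at $\lambda$. No path is selected twice, so every run terminates.*

**Proof.** Every $s$–$t$ path open at $\lambda$ is a conditional decreasing path, which gives the first claim.

Let an iteration with $\delta(\lambda)>0$ use a path of length $h$, and let $d$ be the residual distance from $s$ at $\lambda$ before it. Along a previously open pair $d$ rises by at most $1$, and along a newly opened pair it falls by $1$. So every newly opened $s$–$t$ path has length at least $h+2$. Hence the selected lengths never decrease. A selected path is closed at every $\lambda$ just after its iteration, and it is too short to be reopened later. □

We also use ordinary networks with capacities $c\ge0$. An *execution* on such a network starts from the zero flow and repeatedly augments by the largest possible amount along a shortest open $s$–$t$ path, until the flow is maximum. Ties are broken arbitrarily.

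## 3 Networks that carry out a program

### The construction

Let $T$ be an oriented tree with capacities on its arcs. Distances in $T$ ignore the orientation.

**Definition 2.** *A* request $(i,j,\gamma)$ *consists of distinct nodes $i,j$ of $T$, its origin and destination, and an amount $\gamma>0$. A* round *is a nonempty set of requests with distinct pairs $(i,j)$, all having the same origin or all having the same destination. It is* short *if each of its pairs is at distance at most $3$ in $T$. A* program *is a sequence of rounds, all short except possibly the last.*

Given a program with $\rho$ rounds, we obtain a network $H$ by adding the following to $T$.

* A directed *source line* $s=s_0,s_1,\dots,s_{5\rho}$ and a directed *sink line* $t_{5\rho},\dots,t_1,t_0=t$.
* For each round $\tau=1,\dots,\rho$, an *entry arc* $(s_{5\tau},i)$ for each of its origins $i$, and an *exit arc* $(j,t_{5\tau})$ for each of its destinations $j$.
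* For each ordered pair $(i,j)$ occurring in the program, one *bypass*, which is a directed path from $i$ to $j$ with new inner nodes. Its length is $4$ if $i$ and $j$ are at distance at most $3$ in $T$, and twice their distance otherwise.

The tree and the bypasses form the *core*. A path *serves* a request $(i,j,\gamma)$ of round $\tau$ if it has the form

$$s_0,\dots,s_{5\tau},\;Q,\;t_{5\tau},\dots,t_0, \tag{2}$$

where $Q$ is an $i$–$j$ path in the core, using arcs in either direction. The *reserve path* of the request is the path (2) in which $Q$ is the bypass of $(i,j)$.

Let $g$ be the flow that sends the amount of every request along its reserve path. Each arc $a$ outside $T$ receives the capacity $c(a)=g(a)$. Since $g$ saturates $(s_0,s_1)$, it is a maximum flow, whatever the capacities on $T$ are.

During an execution, the *remainder* of a request is its amount minus the flow sent so far on paths serving it. The request is *pending* if its remainder is positive.

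**Lemma 2.** *Every execution on $H$ has the following properties.*

*(a) Each augmentation serves a pending request $(i,j,\gamma)$ of the first round that has one. It sends the minimum of the remainder and the residual capacity of $Q$. The execution ends exactly when no request is pending.*

*(b) In a short round, $Q$ is a tree path as long as some pending request of the round has an open tree path. From then until the round ends, $Q$ is the bypass of $(i,j)$ or the reversed bypass of $(j,i)$.*

**Proof.** Assume that all augmentations so far obey (a) and (b). Then the forward residual capacity of each line, entry or exit arc equals the total remainder of the requests whose reserve paths contain it. The flow is maximum exactly when $(s_0,s_1)$ is saturated, that is, when no request is pending. Otherwise let $\tau$ be the first round with a pending request.

Entry and exit arcs can be open forwards only for rounds $\ge\tau$, and backwards only for rounds $\le\tau$. An open $s$–$t$ path therefore leaves the source line at some $s_{5\tau'}$ with $\tau'\ge\tau$. It cannot return to that line, because all open reversed entry arcs lead to nodes already visited. Symmetrically, it meets the sink line only in a final segment $t_{5\tau''},\dots,t_0$ with $\tau''\ge\tau$. Its length is $5\tau'+5\tau''+2+|Q|$, where $Q$ is its part in the core.

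If $\tau=\rho$, then $\tau'=\tau''=\tau$. If round $\tau$ is short, then by (b) each bypass has been used forwards only by requests with its own pair. The reserve path of a pending request of round $\tau$ is thus open, and its length is $10\tau+6$. A shortest open path then has $\tau'=\tau''=\tau$ and $|Q|\le4$.

In both cases the ends $i,j$ of $Q$ form a request of round $\tau$, since the requests of that round share an origin or a destination. For the same reason, the entry arc or the exit arc belongs to this request alone. So the smallest residual capacity on the path outside $Q$ is exactly its remainder. This proves (a).

In a short round, if $Q$ enters a bypass then it traverses all of it, and $|Q|\le4$ forces $Q$ to be that bypass in one of its two directions. Otherwise $Q$ is the tree path, which has length at most $3$. Open tree paths of pending requests therefore have priority. Once there is none, none can appear during the round, because bypass augmentations do not change the flow on $T$. This proves (b). □

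### Passing to minimum flows

Suppose that one arc $a^*$ of $T$ has a variable capacity $x\ge0$ and that the other arcs of $T$ have capacity $1$. Write $H(x)$ for the resulting network. Suppose also that some directed $s$–$t$ paths of $H$ together cover the arcs of $T$, and let $u$ be $g$ plus one unit of flow on each of them. Define $G(\lambda)$, $\lambda\in[0,1]$, on the digraph of $H$, with upper bounds $u$ and lower bounds

$$\ell(a;\lambda)=u(a)-\lambda c(a)\quad(a\ne a^*),\qquad \ell(a^*;\lambda)=u(a^*)-(1-\lambda). \tag{3}$$

Then $0\le\ell\le u$.

**Lemma 3.** *The network $G(\lambda)$ has $K=1$, and its only admissible starting flow is $f_0=u$. For every run and every $\lambda\in(0,1]$, the iterations with $\delta(\lambda)>0$ form an execution on $H\big((1-\lambda)/\lambda\big)$, with all amounts and residual capacities multiplied by $\lambda$.*

**Proof.** The flow $u-\lambda g$ equals $u$ on $T$ and $\ell(\lambda)$ elsewhere, so it is feasible. It is minimum, because the only arc at $s$ is at its lower bound. Hence $K=1$.

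By (3) we have $\ell'=u$, which forces $f_0=u$. By (1), the initial residual capacity is $\lambda c(a)$ on each arc $a\ne a^*$, it is $1-\lambda$ on $a^*$, and it is zero on all other pairs. These are the capacities of $H((1-\lambda)/\lambda)$ multiplied by $\lambda$. The last claim now follows from Lemma 1. □

## 4 Lower bounds for the SCDP algorithm

### The number of iterations

**Theorem 1.** *For every $q\ge2$ there is a network with $n=97q+13$ nodes, degrees bounded by an absolute constant, integer data of absolute value at most $7q+2$ and $K=1$, on which every run makes at least $2^q$ iterations.*

**Proof.** *The network.* Let $T$ be the directed path $p_0,p_1,\dots,p_{3q+1}$, with $a^*=(p_0,p_1)$. Every round is a single request of amount $1$. The program consists of $q$ blocks of seven rounds, listed in the table below, followed by the request $(p_0,p_{3q},1)$. In block $b=0,\dots,q-1$, the entry $i\to j$ stands for the request $(p_{3b+i},p_{3b+j},1)$.

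There are $3q+2$ tree nodes. The six distinct pairs of each block contribute $18q$ inner bypass nodes in all, the last bypass contributes $6q-1$, and the two lines contribute $70q+12$. So $n=97q+13$. Every tree node occurs in a bounded number of requests, so the degrees are bounded. One directed $s$–$t$ path covers $T$, since $p_0$ is an origin and $p_{3q+1}$ is a destination. Thus $u\le 7q+2$, and we take the network (3).

*The effect of a block.* Consider any execution on $H(x)$ with $0<x<1$. Suppose that, when block $b$ begins, the four tree arcs from $p_{3b}$ to $p_{3b+4}$ have forward residual capacities $(y,1,1,1)$. Put

$$\mu=\min\{y,1-y\},\qquad \alpha=y-\mu=\max\{0,2y-1\}.$$

By Lemma 2, each round sends through $T$ the full residual capacity of its tree path, and sends the rest through bypasses. This gives:

| Round | Request | Sent through $T$ | Forward residual capacities afterwards |
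|---|---|---|---|
| 1 | $0\to3$ | $y$ | $(0,\ 1-y,\ 1-y,\ 1)$ |
| 2 | $2\to4$ | $1-y$ | $(0,\ 1-y,\ 0,\ y)$ |
| 3 | $4\to1$ | $\mu$ | $(0,\ 1-\alpha,\ \mu,\ y+\mu)$ |
| 4 | $2\to3$ | $\mu$ | $(0,\ 1-\alpha,\ 0,\ y+\mu)$ |
| 5 | $3\to0$ | $\alpha$ | $(\alpha,\ 1,\ \alpha,\ y+\mu)$ |
| 6 | $2\to4$ | $\alpha$ | $(\alpha,\ 1,\ 0,\ 2\mu)$ |
| 7 | $3\to2$ | $1$ | $(\alpha,\ 1,\ 1,\ 2\mu)$ |

In round 5 the first arc has backward residual capacity $y$ if $b=0$, and $1$ otherwise. Both are at least $\alpha$.

It follows that block $b$ begins with $(x_b,1,1,1)$, where

$$x_0=x,\qquad x_{b+1}=2\min\{x_b,1-x_b\}. \tag{4}$$

Later blocks do not touch the first three of these arcs. So, when the last round begins, the arc $a_b=(p_{3b},p_{3b+1})$, $b<q$, is open exactly when $x_b>1/2$. All other tree arcs between $p_0$ and $p_{3q}$ are open.

*The last round.* Let $J\subseteq\{0,\dots,q-1\}$. Put $x_q=1/2$ and, going backwards, put $x_b=x_{b+1}/2$ for $b\in J$ and $x_b=1-x_{b+1}/2$ for $b\notin J$. These numbers lie in $(0,1)$ and satisfy (4). Take $x=x_0$. Then $a_b$ is closed exactly for $b\in J$.

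The first augmentation of the last round uses a shortest open $p_0$–$p_{3q}$ path $Q$ of the core. We claim that

$$\{b<q\mid a_b\notin Q\}=J. \tag{5}$$

The bypass of $(p_{3b},p_{3b+3})$ has capacity $1$. By Lemma 2 it has been used forwards only in round 1 of block $b$, by at most $1-x_b<1$ units, so it is open. Taking these bypasses for $b\in J$ and tree arcs elsewhere shows that $|Q|\le3q+|J|\le4q$. In particular, $Q$ avoids the bypass of length $6q$.

Split $Q$ into moves, each a tree arc or a whole bypass. Define the *excess* of a move from $p_i$ to $p_j$ as its length minus $(j-i)$. All excesses are nonnegative, a bypass has excess at least $1$, and the total excess is $|Q|-3q\le|J|$.

If $a_b\notin Q$, then $Q$ leaves $\{p_0,\dots,p_{3b}\}$ by a bypass. One bypass cannot do this for two values of $b$, because it advances by at most $3$. So $Q$ omits at most $|J|$ of the arcs $a_b$. It omits all those with $b\in J$, which proves (5).

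By Lemma 3 at $\lambda=1/(1+x_0)$, every run selects a path satisfying (5). The $2^q$ sets $J$ give distinct paths. □

On this network, one decrease along each of the $7q+1$ reserve paths yields the optimal flow $u-\lambda g$. The exponential behaviour is thus caused by the shortest path rule.

### The number of breakpoints

The next construction makes use of ties. An execution fills equally long routes one at a time, so at most one of them is left partly filled, whichever order is chosen.

**Theorem 2.** *For all $k,q\ge1$ there is a network with $n=10k+70q+14$, $m=O(kq)$ and $K=1$, on which every run returns a flow with at least $(2k)^q$ linear pieces on one arc. For $k=q$ this number is $n^{\Omega(n)}$, and the data can be taken to be integers of $O(n\log n)$ bits.*

**Proof.** Let $T$ have the arcs $(w_l,p_0)$ for $l=1,\dots,k$, the arc $(p_0,p_1)$, and $a^*=(p_1,p_2)$. The program consists of $q$ blocks of seven short rounds. Block $b=0,\dots,q-1$ is given by the table below, with

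$$\gamma=\gamma_b=\frac1{k(2k)^b}.$$

There are $k+3$ tree nodes, $3k+3$ bypasses with three inner nodes each, and $70q+2$ line nodes. Each block has $O(k)$ entry and exit arcs. This gives $n$ and $m$. The entry and exit arcs of the first round extend the paths $w_l,p_0,p_1,p_2$ to directed $s$–$t$ paths covering $T$, and we take the network (3).

Consider any execution on $H(x)$ with $0\le x\le1$. Call the pair of forward residual capacities of $(p_0,p_1)$ and $(p_1,p_2)$ the *state*. Suppose that a block begins with no flow on the arcs $(w_l,p_0)$ and in a state $(1,y)$ with $y\le\min\{x,k\gamma\}$. This holds for block $0$ with $y=x$. We verify the following table, in which $l$ ranges over $1,\dots,k$.

| Round | Requests | Sent through $T$, per request | State afterwards |
|---|---|---|---|
| 1 | $(w_l,p_2,\gamma)$ | $z_l$ | $(1-y,\ 0)$ |
| 2 | $(p_0,p_1,1)$ | $1-y$ | $(0,\ 0)$ |
| 3 | $(p_2,w_l,\gamma/2)$ | $\min\{z_l,\gamma/2\}$ | $(Y_1,\ Y_1)$ |
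| 4 | $(p_0,p_1,1)$ | $Y_1$ | $(0,\ Y_1)$ |
| 5 | $(p_1,w_l,\gamma/2)$ | $\max\{0,z_l-\gamma/2\}$ | $(Y_2,\ Y_1)$ |
| 6 | $(p_0,p_2,1)$ | $Y_2$ | $(0,\ Y_1-Y_2)$ |
| 7 | $(p_1,p_0,1)$ | $1$ | $(1,\ Y_1-Y_2)$ |

Here $Y_1$ and $Y_2$ are the sums of the amounts listed for rounds 3 and 5.

In round 1, by Lemma 2, each augmentation through $T$ sends $\gamma$ or closes $a^*$. Since $y\le k\gamma$, the amounts $z_l\in[0,\gamma]$ sum to $y$, and all but at most one lie in $\{0,\gamma\}$. Hence $Y_1+Y_2=y$ and $Y_2\le Y_1$.

At the start of round 3, the backward residual capacities of $(p_0,p_1)$ and $a^*$ are $1$ and $x$, both at least $Y_1$. Each request is therefore limited only by its amount and by the flow on its arc $(w_l,p_0)$. The same holds in round 5, which removes all remaining flow from these arcs. The other four rounds are single requests, and their rows follow directly.

Whatever the order of the augmentations,

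$$Y_1-Y_2=\sum_{l}\min\{z_l,\gamma-z_l\}=\operatorname{dist}(y,\gamma\mathbb Z).$$

This is at most $y$ and at most $\gamma_b/2=k\gamma_{b+1}$, so our assumption holds for the next block.

Each $\gamma_b$ is an integer multiple of the next. The final residual capacity of $a^*$ is therefore $F(x)=\operatorname{dist}(x,\gamma_{q-1}\mathbb Z)$, which has $2/\gamma_{q-1}=(2k)^q$ pieces on $[0,1]$. By Lemma 3 and (1), the returned flow satisfies

$$f(a^*;\lambda)=\ell(a^*;\lambda)+\lambda F\Big(\frac{1-\lambda}{\lambda}\Big),\qquad \tfrac12\le\lambda\le1.$$

A piece $\xi x+\eta$ of $F$ contributes $\xi(1-\lambda)+\eta\lambda$, so distinct pieces remain distinct. Finally, multiplying all bounds by $(2k)^q$ makes the data integral. □

Since breakpoints are stored explicitly, Theorem 2 also bounds the time and space of every run from below.

**Remark.** Both proofs concern arbitrary executions on $H(x)$, $0\le x\le1$, so they have two further consequences. First, both bounds hold for the parametric maximum flow problem on $H(\lambda)$, solved from the zero flow by shortest conditional augmenting paths. There only one capacity is parametric, and the optimal value is constant. Second, both hold for minimum flows with a single parametric lower bound, for the runs that start from $u$. For this, replace (3) by $\ell(a)=u(a)-c(a)$ for $a\ne a^*$ and $\ell(a^*;\lambda)=u(a^*)-\lambda$.

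## 5 An upper bound on the number of iterations

In this section $G(\lambda)$ is an arbitrary network as in Section 2.

**Definition 3.** *An $s$–$t$ path is* eligible *if it is a shortest open $s$–$t$ path for some $\lambda\in[0,\Lambda]$ and some flow feasible at $\lambda$.*

We show that, once their residues modulo $3$ are fixed, the distance labels solve a minimization problem that does not involve the flow. We then bound the number of solutions needed as $\lambda$ varies.

### Distance labels as minimizers

Fix $h\in\{1,\dots,n-1\}$ and $\sigma:N\to\{0,1,2\}$. Let $D(h,\sigma)$ be the set of labelings $e:N\to\{0,\dots,h\}$ with $e(s)=0$, $e(t)=h$ and $e\equiv\sigma\pmod 3$.

For an integer $z$, let $\langle z\rangle$ be the integer nearest to $z/3$. Then $\langle-z\rangle=-\langle z\rangle$ and $\langle z+3\rangle=\langle z\rangle+1$, and $\langle z\rangle>0$ exactly when $z\ge2$. Put

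$$\kappa_e(i,j)=\langle e(j)-e(i)\rangle,\qquad \kappa_e^+=\max\{0,\kappa_e\},\qquad \beta(i,j;\lambda)=u(j,i)-\ell(i,j;\lambda),$$

and define, summing over ordered pairs,

$$W_e(\lambda)=\sum_{i\ne j}\beta(i,j;\lambda)\,\kappa_e^+(i,j). \tag{6}$$

This is an affine function of $\lambda$. We say that $e$ *grades* an $s$–$t$ path if the nodes of the path have the labels $0,1,\dots,h$ in this order.

**Lemma 4.** *Let $P$ be a shortest open $s$–$t$ path, of length $h$, for a flow $f$ feasible at $\lambda$. Then there is a $\sigma$ such that $D(h,\sigma)\neq\emptyset$ and every minimizer of $W_e(\lambda)$ over $e\in D(h,\sigma)$ grades $P$.*

**Proof.** Let $d(i)$ be the minimum of $h$ and the residual distance from $s$ to $i$, and let $\sigma=d\bmod 3$. Then $d\in D(h,\sigma)$.

Put $\varphi(i,j)=f(i,j)-f(j,i)$, so that $\hat r=\beta+\varphi$. Both $\varphi$ and $\kappa_e$ are antisymmetric. Hence, for $e\in D(h,\sigma)$,

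$$R_e:=\sum_{i\ne j}\hat r(i,j;\lambda)\,\kappa^+_e(i,j)=W_e(\lambda)+\frac12\sum_{i\ne j}\varphi(i,j)\,\kappa_e(i,j). \tag{7}$$

The function $\pi=(e-d)/3$ is integral and vanishes at $s$ and $t$. Moreover, $\kappa_e(i,j)-\kappa_d(i,j)=\pi(j)-\pi(i)$. Flow conservation gives

$$\sum_{i\ne j}\varphi(i,j)\big(\pi(j)-\pi(i)\big)=-2\sum_i\pi(i)\sum_{j\ne i}\varphi(i,j)=0.$$

So the last sum in (7) is the same for $e$ and $d$. Also $R_d=0$, because no open pair has $d(j)-d(i)\ge2$. Therefore

$$W_e(\lambda)-W_d(\lambda)=R_e\ge0.$$

If $e$ is a minimizer, then $R_e=0$, so $e$ rises by at most $1$ along every open pair. Along the $h$ arcs of $P$ it rises from $0$ to $h$. Hence it grades $P$. □

### Counting the minimizers

Let $L=\lceil\log_2n\rceil$.

**Lemma 5.** *If $D(h,\sigma)$ is nonempty, it has a subset of at most $4^n(4n)^L$ labelings that contains a minimizer of $W_e(\lambda)$ for every $\lambda\in[0,\Lambda]$.*

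**Proof.** Let $e\in D(h,\sigma)$, and let $\prec$ be a linear order of $N$ along which $e$ is nondecreasing. For $i\prec j$ we have $\kappa_e(i,j)\ge0\ge\kappa_e(j,i)$. Since $e=\sigma+3\lfloor e/3\rfloor$, it follows that

$$W_e(\lambda)=\sum_{i\prec j}\beta(i,j;\lambda)\Big(\langle\sigma(j)-\sigma(i)\rangle+\lfloor e(j)/3\rfloor-\lfloor e(i)/3\rfloor\Big). \tag{8}$$

Form an acyclic digraph whose vertices are the pairs $(S,z)$ with $S\subseteq N$ and $z\in\{0,\dots,h\}$. It has an arc from $(S,z')$ to $(S\cup\{v\},z)$ whenever $v\notin S$, $z\ge z'$ and $z\equiv\sigma(v)\pmod3$, with the further conditions $z=0$ if $v=s$ and $z=h$ if $v=t$. This arc has the affine weight

$$\sum_{i\in S}\beta(i,v;\lambda)\Big(\langle\sigma(v)-\sigma(i)\rangle+\lfloor z/3\rfloor\Big)-\lfloor z/3\rfloor\sum_{j\notin S\cup\{v\}}\beta(v,j;\lambda).$$

The directed paths from $(\emptyset,0)$ to $(N,h)$ correspond to the pairs $(e,\prec)$ above, and by (8) such a path has weight $W_e(\lambda)$. So the minimum path weight is $\min_eW_e(\lambda)$.

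Consider two vertices joined by a directed path, whose sets differ in at most $k$ elements. Let $B(k)$ be the largest possible number of linear pieces of the minimum path weight between them. Then $B(1)=1$.

All paths between two given vertices have the same number of arcs, and we split them in the middle. The set of the middle vertex lies between the two given sets, so this vertex can be chosen in at most $2^kn$ ways. For each choice, the best weight is a sum of two concave functions with at most $B(\lceil k/2\rceil)$ pieces each. It is therefore a minimum of at most $2B(\lceil k/2\rceil)$ affine functions. Thus

$$B(k)\le 2^k\cdot2n\cdot B(\lceil k/2\rceil)\qquad(k\ge2).$$

Since $\sum_{i<L}\lceil n/2^i\rceil\le2n+L$, we get $B(n)\le4^n(4n)^L$. It remains to choose, for each piece of $\min_eW_e$, one labeling whose function $W_e$ agrees with it. □

**Theorem 3.** *(Eligible Path Theorem): A network with $n$ nodes and lower bounds affine in one parameter has $O(18^n)$ eligible paths.*

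**Proof.** There are fewer than $n3^n$ pairs $(h,\sigma)$. By Lemma 4, every eligible path is graded by one of the labelings that Lemma 5 provides for one of these pairs.

A graded path contains one node of each label. The number of paths graded by a labeling is thus at most the product of the sizes of its label classes. This product is at most $3^{n/3}$, because $z\le3^{z/3}$ for all integers $z\ge0$. So the number of eligible paths is at most

$$n\,(4n)^L\,\big(12\cdot3^{1/3}\big)^n,$$

and $12\cdot3^{1/3}<17.4$. □

**Theorem 4.** *Every run of the SCDP algorithm on $n$ nodes makes $O(18^n)$ iterations. For every rule for choosing the starting flow and breaking ties, the worst-case number of iterations is $2^{\Theta(n)}$, both over all networks and over those with $K=1$.*

**Proof.** By Lemma 1 the selected paths are eligible and distinct, so Theorem 3 gives the upper bound. For $n\ge207$, Theorem 1 with isolated nodes added gives the lower bound $2^{\lfloor(n-13)/97\rfloor}$. □

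## 6 Example

Take $q=2$ in Theorem 1. The network has $207$ nodes and its program has $15$ rounds. The starting flow has value $16$, and the minimum flow value function is $16-15\lambda$.

For $\lambda=8/15$ we have $x=7/8$. Measured in units of $\lambda$, the forward residual capacities of the seven tree arcs change during the two blocks as follows:

$$\big(\tfrac78,1,1,1,1,1,1\big)\ \to\ \big(\tfrac34,1,1,\tfrac14,1,1,1\big)\ \to\ \big(\tfrac34,1,1,0,1,1,\tfrac12\big).$$

The first path of the last round therefore uses $a_0=(p_0,p_1)$ and bypasses $a_1=(p_3,p_4)$. The table shows this path for the four parameter values used in the proof.

| $\lambda$ | $x_0$ | $x_1$ | $J$ | Arcs $a_b$ on the path | Length |
|---|---|---|---|---|---|
| $8/9$ | $1/8$ | $1/4$ | $\{0,1\}$ | none | $160$ |
| $8/11$ | $3/8$ | $3/4$ | $\{0\}$ | $a_1$ | $159$ |
| $8/13$ | $5/8$ | $3/4$ | $\emptyset$ | $a_0,a_1$ | $158$ |
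| $8/15$ | $7/8$ | $1/4$ | $\{1\}$ | $a_0$ | $159$ |

The four paths require four different iterations. Each further block adds $97$ nodes and doubles the number of such paths, while the value function stays linear.
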